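\documentclass[a4paper]{article}

\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{times}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\BR}{\mathrm{BR}}
\newcommand{\fBR}{f_{\mathrm{BR}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTE}{\mathrm{OPT}_{\mathrm{E}}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Approximation Schemes for Stackelberg Budget Allocation over Many Small Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Stackelberg budget allocation game of Hatano et al., a leader commits to a random set of media, and a follower then buys media to win customers for himself.
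Their algorithms enumerate the follower's strategies, so they run in polynomial time only for a constant follower budget.
We give a fully polynomial-time approximation scheme (FPTAS) for disjoint customers in which both budgets are part of the input and the follower responds exactly optimally. We also show that the exact problem is NP-hard.
If each connected component of the influence graph has at most $d$ media, for fixed $d$, the scheme earns a $1-\epsilon$ fraction of the optimum with $d-1$ extra units of the leader's budget.
For $d=2$ the extra unit is necessary: without it, approximation within $m^{1/2-\epsilon}$ is NP-hard, where $m$ is the number of customers.
For unbounded components, approximating the optimal value within $m^{1-\epsilon}$ is $\Sigma_2^p$-hard even if the leader's budget is unlimited.
The scheme applies to any sum of general-sum games with bounded action sets and bounded follower costs that are linked by budgets, with the leader's budget counted in expectation.
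In particular, it gives an FPTAS for the defender's loss in additive security games with identical defender resources and arbitrarily many simultaneous attacks, where optimal commitment has been known to be NP-hard since 2011.
\end{abstract}

\section{Introduction}
An advertiser who divides a budget among media has to take into account what a competitor will do next.
Hatano \emph{et al.}~\cite{Hatano19} described this situation by the \emph{Stackelberg budget allocation game}, built on the bipartite influence model of Alon \emph{et al.}~\cite{Alon12}.
A \emph{leader} commits to a probability distribution over sets of at most $k_L$ media.
A \emph{follower} learns the distribution and buys at most $k_F$ media, which attract new customers and also take customers from the leader.
The game is not zero-sum, and the goal is a commitment that is best for the leader when the follower responds optimally.

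Both players have exponentially many pure strategies.
Hatano \emph{et al.} showed how to cope with this on the leader's side.
In particular, when customers are \emph{disjoint}, meaning that each is reached by one medium, a mixed strategy can be replaced by its marginals.
On the follower's side, all three of their algorithms go through every pure strategy, and there are $n^{\Theta(k_F)}$ of these for $n$ media and small $k_F$.
The same obstacle is known in security games, where allowing the attacker to hit many targets makes optimal commitment NP-hard~\cite{KCP11}.
This paper asks when a nearly optimal commitment can be computed against a follower with a large budget.

There are two difficulties.
First, the leader's utility is neither concave nor continuous in her strategy.
She typically makes the follower indifferent between several responses, so rounding her probabilities may change his response and destroy her utility.
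Second, the follower's budget links parts of the market that share no customer.
Money spent in one place may be useful only because it draws him away from another.

We call a connected component of the influence graph a \emph{market}.
Our results relate the complexity of the game to the number of media in a market.
Throughout, both budgets are part of the input, ties are broken in the leader's favor, and $m$ is the number of customers.
\begin{itemize}
\item \textbf{One medium per market (disjoint customers).}
There is an FPTAS (Theorem~\ref{thm:markets}), and the exact problem is NP-hard (Theorem~\ref{thm:exact}).

\item \textbf{At most $d$ media per market, for fixed $d$.}
In time polynomial in the input size and $1/\epsilon$, we find a strategy that uses at most $k_L+d-1$ media and earns a $1-\epsilon$ fraction of the optimum for budget $k_L$ (Theorem~\ref{thm:markets}).
Without extra budget, approximation within $m^{1/2-\epsilon}$ is NP-hard already for $d=2$ (Theorem~\ref{thm:pairs}).
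For $d=2$, one unit of budget therefore separates polynomial inapproximability from an approximation scheme.

\item \textbf{Unbounded markets.}
The decision problem is $\Sigma_2^p$-complete, and the optimal value is $\Sigma_2^p$-hard to approximate within $m^{1-\epsilon}$.
This holds even if the leader can afford all media, each customer is reached by at most two media, and each medium shares customers with boundedly many others (Theorem~\ref{thm:sigma}).
\end{itemize}

The positive results come from our main theorem (Theorem~\ref{thm:main}), which uses neither the influence model nor submodularity.
It allows an arbitrary general-sum game in each market, provided that one of the players has boundedly many actions there, and that the follower has boundedly many resources and can spend a bounded amount of each per market.
It gives an approximation scheme for the optimal commitment under an expected budget.
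If every action of the leader costs $0$ or $1$, the budget holds with probability one.
One consequence is an approximation scheme for security games with multiple attacker resources, even with a fixed number of attacker types (Theorem~\ref{thm:security}).

The proof has two steps.
We first show that the exact optimality of a response can be certified by a constant number of real \emph{thresholds}, which each market checks on its own.
The thresholds cannot be rounded.
We instead round the leader's utility in each market, impose it as a local constraint, and minimize her spending.
At a vertex of the resulting linear program (LP), the thresholds are determined by a constant number of markets.
So we can list polynomially many exact candidates for them and run a dynamic program for each.

Section~\ref{sec:rel} reviews related work and Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:model} defines the general class of games and proves the hardness results.
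Section~\ref{sec:alg} presents the approximation scheme, Section~\ref{sec:app} applies it, and Section~\ref{sec:con} concludes.

\section{Related work}\label{sec:rel}
Solving one LP for each pure strategy of the follower is the standard way to compute an optimal commitment~\cite{CS06}.
For disjoint customers, Hatano \emph{et al.}~\cite{Hatano19} reduced the number of variables in these LPs but not the number of LPs.
For general graphs and constant $k_F$, they gave a heuristic and an algorithm with a multiplicative and an instance-dependent additive error.
Their hardness results come from maximum coverage: the ratio $1-1/e$ cannot be beaten, and evaluating a strategy is NP-hard.
These results do not apply to markets of bounded size.
Wilder and Vorobeychik~\cite{WV19} studied a zero-sum game on the same influence model.

For security games with multiple attacker resources, Korzhyk, Conitzer and Parr~\cite{KCP11} computed Nash equilibria in polynomial time and proved that Stackelberg strategies are NP-hard to compute.
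They describe best responses by a single threshold, which our certificates generalize.
Wang and Shroff~\cite{WS17} allowed non-additive utilities, in a model whose basic form has a constant number of attacks.
For Colonel Blotto games there are algorithms for the zero-sum case~\cite{Ahmadinejad16}, approximation schemes for Nash equilibria~\cite{BG26}, and an analysis of commitment under lottery payoffs~\cite{Liu24}.
In bilevel optimization, K\"oppe \emph{et al.}~\cite{KQR10} treat a follower with a fixed number of variables, and Chen \emph{et al.}~\cite{CWZ22} approximate interdiction problems, in which the objectives are opposed.
We know of no earlier approximation scheme for general-sum commitment against an unbounded number of simultaneous attacks.

Several ingredients of our algorithm are borrowed.
Rounding profits while keeping weights exact is the classical approach to knapsack~\cite{IK75}.
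Bo\v{s}ansk\'y \emph{et al.}~\cite{Bosansky17} used it for commitment on game trees, where it keeps the follower's incentives exact.
That an improving move needs only boundedly many blocks is the basis of $n$-fold integer programming~\cite{HOR13}, and its proof by the Steinitz lemma follows~\cite{EW20,EHK18}.
Lemma~\ref{lem:few} is in the spirit of the bounded bases of fixed-dimensional linear programming~\cite{MSW96}.
What we add is a certificate of constant dimension that is linear in the leader's unknown strategy, together with an exact enumeration of its relevant values.
Finally, Gr\"une \emph{et al.}~\cite{GHRW25} proved $\Sigma_2^p$-completeness for Stackelberg pricing games.
In Theorem~\ref{thm:sigma}, advertising steers the follower much as prices do there.

\section{Preliminary}\label{sec:pre}
We write $[k]=\{1,\dots,k\}$, and $\Delta(A)$ for the set of probability distributions on a finite set $A$.
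All input numbers are rational and written in binary, and $\Lambda$ is the input size.

\subsection{Stackelberg budget allocation game}
We recall the model of~\cite{Hatano19}.
A bipartite graph $G=(U,V;E)$ joins $n$ media $U$ to $m$ customers $V$, and $N_v$ is the set of neighbors of $v\in V$.
Each edge has a \emph{label} $(p_{uv},p_{F,uv})\in[0,1]^2$.
For $z\subseteq U$, let
\[
P_v(z)=1-\prod_{u\in N_v\cap z}(1-p_{uv}),\qquad
P_{F,v}(z)=1-\prod_{u\in N_v\cap z}(1-p_{F,uv}).
\]
If the leader buys $z$ and the follower buys $y$, their respective utilities are
\begin{align*}
f(z,y)&=\textstyle\sum_{v\in V}P_v(z)\bigl(1-P_{F,v}(y)\bigr),\\
g(z,y)&=\textstyle\sum_{v\in V}\bigl(P_v(z)P_{F,v}(y)+(1-P_v(z))P_v(y)\bigr).
\end{align*}
The leader chooses a distribution $x$ over sets of at most $k_L$ media, and $P_v$, $f$ and $g$ extend to $x$ by expectation.
The follower chooses $y$ from the family $D_F$ of sets of at most $k_F$ media.
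Let $\BR(x)$ be the set of maximizers of $g(x,\cdot)$ on $D_F$, and define
\[
\fBR(x)=\max_{y\in\BR(x)}f(x,y),\qquad \OPT=\max_x \fBR(x).
\]
Thus $\OPT$ is the leader's utility in a strong Stackelberg equilibrium.

\subsection{Two tools}
\begin{theorem}[Steinitz lemma~\cite{GS80}]\label{thm:steinitz}
Fix any norm on $\R^s$. Finitely many vectors of norm at most $\omega$ with sum zero can be ordered so that every partial sum has norm at most $s\omega$.
\end{theorem}

\begin{theorem}[see~\cite{GLS88}]\label{thm:gls}
Given a polytope by a list of rational inequalities, and a rational point in it, one can write the point as a convex combination of vertices in polynomial time.
\end{theorem}

We also use a standard fact from~\cite{GLS88}.
A polytope in polynomial dimension has vertices of polynomial encoding length if and only if it can be described by inequalities of polynomial encoding length each, however many there are.

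\section{Budget games over many markets}\label{sec:model}

\subsection{Definition}
\begin{definition}
A \emph{separable budget game} has $N$ markets and budgets $k_L\in\Z_+$ and $k_F\in\Z_+^s$.
Market $i$ has finite action sets $A_i$ for the leader and $B_i$ for the follower, payoff tables $f_i,g_i\colon A_i\times B_i\to\mathbb{Q}$, and costs $c_i\colon A_i\to\Z_+$ and $w_i\colon B_i\to\Z_+^s$.
Some action in $A_i$ has cost zero.
The follower's strategy set is
\[
\textstyle D_F=\{y\in\prod_i B_i\mid \sum_i w_i(y_i)\le k_F\},
\]
where any of the $s$ inequalities may be replaced by an equation. We assume $D_F\neq\emptyset$.
The utilities are $f=\sum_i f_i$ and $g=\sum_i g_i$.
The game has \emph{width} at most $\omega$ if $s\le\omega$ and, for every $i$,
\[
w_i(B_i)\subseteq\{0,\dots,\omega\}^s\quad\text{and}\quad \min\{|A_i|,|B_i|\}\le\omega .
\]
\end{definition}

The width does not restrict $N$, the budgets, the payoffs or the leader's costs.
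The utilities depend on a mixed strategy of the leader only through its vector of marginals $x=(x_1,\dots,x_N)\in X:=\prod_i\Delta(A_i)$.
Its expected cost is $c(x)=\sum_i c_i(x_i)$, where $c_i$ is extended linearly.
Our benchmark is
\[
\OPTE=\max\{f(x,y)\mid x\in X,\ c(x)\le k_L,\ y\in\BR(x)\}.
\]
It is at least the optimum $\OPT$ for a leader who must respect her budget with probability one.

\begin{example}\label{ex:markets}
Suppose that every connected component of $G$ has at most $d$ media.
For component $i$, let $A_i=B_i$ be the family of subsets of its media, let both costs be the cardinality, and let $f_i$ and $g_i$ be the sums over its customers.
This is a separable budget game with $s=1$, width at most $2^d$, and nonnegative payoffs.
\end{example}

\subsection{Hardness}
We prove three hardness results for the Stackelberg budget allocation game, and then one for separable budget games.

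The first two use the following NP-complete form of subset sum~\cite{GJ79}.
Given positive integers $a_1,\dots,a_t$, $W$ and $k$ with $2\le k\le t$, decide whether some $I\subseteq[t]$ has $|I|=k$ and $\sum_{i\in I}a_i=W$.
We call such an $I$ a \emph{solution}.
Adding $3\max_j a_j$ to every $a_i$, and $k$ times this amount to $W$, preserves the solutions. Hence we may assume
\begin{equation}\label{eq:small}
a_i\le \frac{4W}{3k}<W\qquad(i\in[t]).
\end{equation}

\begin{theorem}\label{thm:exact}
Computing $\OPT$ is NP-hard for disjoint customers, even if every medium has one customer and $p_{uv}=1/2$ on every edge.
\end{theorem}
\begin{proof}
Take a medium for each $u\in[t]$, and $k+1$ \emph{anchor} media $u$ for which we put $a_u=W$.
Medium $u$ has one customer, with label $(\frac12,\frac12-\frac1{2a_u})$.
Let $k_F=k$ and $k_L=n-k+1$.

Let $r_u$ be the probability that the leader buys $u$.
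The follower gains $\frac12-\frac{r_u}{4a_u}>0$ from $u$.
So his best responses are the sets $I$ of $k$ media with the smallest ratios $r_u/a_u$.
Some anchor lies outside $I$, and hence $r_u/a_u\le1/W$ for all $u\in I$.
It follows that
\[
4f(x,I)=\sum_{u\in U}r_u+\sum_{u\notin I}r_u+\sum_{u\in I}\frac{r_u}{a_u}\le k_L+(n-k)+\frac kW .
\]
Equality forces $\sum_u r_u=k_L$, $r_u=1$ outside $I$, and $r_u=a_u/W$ on $I$.
These give $\sum_{u\in I}a_u=W$.
Since $k\ge2$, the set $I$ then contains no anchor, so it is a solution.

Conversely, given a solution $I$, define $r$ by the same formulas.
Then $r\in[0,1]^U$ and $\sum_u r_u=k_L$, so $r$ is the vector of marginals of a feasible mixed strategy (see Lemma~\ref{lem:round}).
By~\eqref{eq:small}, $I$ is a best response, and equality holds.
\end{proof}

When a market has two media, a budget that must hold with probability one imposes several independent constraints on the marginals.
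The next reduction uses two of them to bound one sum from both sides.

\begin{theorem}\label{thm:pairs}
For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to approximate $\OPT$ within a factor $m^{1/2-\epsilon}$, even if every market has two media and $k_L=2$.
\end{theorem}
\begin{proof}
Let $K\ge4$ be an integer chosen below, and put $\alpha_i=a_i/(2W)$ and $\beta_i=2/k-2\alpha_i$.
By~\eqref{eq:small}, $0<\alpha_i\le\beta_i<1$.
There are markets $0,1,\dots,t$, and market $i$ has media $u_i$ and $u_i'$.
Let $k_L=2$ and $k_F=t+k$.
Write $r_i$, $r_i'$ and $r_i''$ for the probabilities that the leader's set contains $u_i$, contains $u_i'$, and contains both.

Consider a customer with label $(p,q)$ at $u_i$ and $(p',q')$ at $u_i'$, where $(0,0)$ stands for no edge.
The leader activates this customer with probability $P=pr_i+p'r_i'-pp'r_i''$.
If the follower has $u_i'$ and adds $u_i$, his gain from the customer rises by
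\[
Pq(1-q')+(1-P)p(1-p').
\]
Let $\partial_i$ be the sum of this quantity over market $i$, and define $\partial_i'$ symmetrically.
The table lists the customers of a market $i\in[t]$ and the total contribution of each row to $\partial_i$ and $\partial_i'$.
Its last column is an upper bound on what the leader keeps if the follower buys at least one of the two media.
\begin{center}\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cccccc}\toprule
number & label at $u_i$ & label at $u_i'$ & $\partial_i$ & $\partial_i'$ & kept\\\midrule
$K^2$ & $(1/K,1)$ & $(0,1-3/K)$ & $K+2r_i$ & $0$ & $3r_i$\\
$K^2$ & $(0,1-3/K)$ & $(1/K,1)$ & $0$ & $K+2r_i'$ & $3r_i'$\\
$4$ & $(1,1)$ & $(1/2,1)$ & $2-2r_i-r_i'+r_i''$ & $0$ & $0$\\
$1$ & $(0,1)$ & $(1,0)$ & $r_i'$ & $1-r_i'$ & $r_i'$\\
$1$ & $(1-\alpha_i,1-\alpha_i)$ & $(0,0)$ & $1-\alpha_i$ & $0$ & $r_i$\\
$1$ & $(0,0)$ & $(1-\beta_i,1-\beta_i)$ & $0$ & $1-\beta_i$ & $r_i'$\\
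$1$ & $(0,0)$ & $(1,1)$ & $0$ & $1$ & $r_i'$\\\bottomrule
\end{tabular}
\end{center}
Summing the columns gives
\begin{equation}\label{eq:marg}
\partial_i=K+3+r_i''-\alpha_i,\qquad \partial_i'=K+3+r_i'-\beta_i .
\end{equation}
Market $0$ has $K+2$ customers with label $(1,1)$ at both media, two customers adjacent only to $u_0$ with label $(1,0)$, and one customer adjacent only to $u_0'$ with label $(1,1)$.

Define the \emph{first increment} of a market as the follower's gain from its better medium, and the \emph{second increment} as his additional gain from buying both.
For $i\in[t]$, rows 1, 3 and 5 show that the first increment is at least $K+4+(1-\alpha_i)>K+4$.
The second is $\min\{\partial_i,\partial_i'\}$, which lies strictly between $K+2$ and $K+4$.
In market $0$, the first increment is $K+3+\eta$, where $\eta=\max\{0,1-2r_0\}\in[0,1]$, and the second is at most $1$.
So the increments decrease within each market, and more than $k_F$ of them are positive.
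The best responses therefore correspond to the choices of $t+k$ largest increments.
Each such choice includes the first increments of all markets in $[t]$.

Suppose that $I$ is a solution.
For each $i\in I$, the leader plays $\{u_i,u_i'\}$ with probability $\alpha_i$ and $\{u_0,u_i'\}$ with probability $\beta_i-\alpha_i$.
This is a distribution because $\sum_{i\in I}\beta_i=1$. It has $r_0=1/2$, so $\eta=0$.
By~\eqref{eq:marg}, the second increment of market $i\in[t]$ equals $K+3$ if $i\in I$ and is smaller otherwise.
Hence some best response avoids market $0$, and $\OPT\ge K/2$.

Conversely, suppose that a best response to some strategy avoids market $0$.
Then there is a set $I\subseteq[t]$ of $k$ markets whose second increments are at least $K+3+\eta$.
For $i\in I$, equation~\eqref{eq:marg} gives $r_i\ge r_i''\ge\alpha_i+\eta$ and $r_i'\ge\beta_i+\eta$.
Also $r_0\ge(1-\eta)/2$.
Since $k_L=2$, the event that the leader buys $u_0$ and the events that she buys both $u_i$ and $u_i'$ are pairwise disjoint. Thus
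\[
1\ge r_0+\sum_{i\in I}r_i''\ge\frac12+\sum_{i\in I}\alpha_i .
\]
Her expected spending is at most $2$, so
\[
2\ge r_0+\sum_{i\in I}(r_i+r_i')\ge\frac12+\sum_{i\in I}(\alpha_i+\beta_i)=\frac52-\sum_{i\in I}\alpha_i .
\]
Together these give $\sum_{i\in I}\alpha_i=1/2$, and $I$ is a solution.

Consequently, if there is no solution, every best response enters every market.
The leader then keeps at most $6(r_i+r_i')$ customers in each market $i$, including market $0$, and so $\OPT\le12$.
The gap is $K/24$, while $m\le4tK^2$.
Choosing $K$ polynomial in $t$ with $K^{2\epsilon}>48\sqrt t$ makes the gap exceed $m^{1/2-\epsilon}$.
\end{proof}

On these instances $\fBR(x)$ can be evaluated by dynamic programming over the markets.
So it is also NP-hard to find a strategy with the stated ratio.

We next consider unbounded markets. Here extra budget cannot help, because the leader can already afford every medium.

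\begin{theorem}\label{thm:sigma}
Deciding whether $\OPT$ is at least a given number is $\Sigma_2^p$-complete.
For every fixed $\epsilon\in(0,1)$, it is $\Sigma_2^p$-hard to approximate $\OPT$ within a factor $m^{1-\epsilon}$.
Hardness holds even if $k_L=n$, all probabilities lie in $\{0,\frac12,1\}$, $|N_v|\le2$ for all $v$, and each medium shares customers with $O(1)$ other media.
\end{theorem}
\begin{proof}
For membership, fix the response $y$ of an optimal pair.
Both utilities are affine in the vector $(P_v(x))_{v\in V}$, which ranges over the convex hull of the points $(P_v(z))_{v\in V}$ with $|z|\le k_L$.
This hull and the condition $y\in\BR(x)$ are described by inequalities of polynomial encoding length.
So some optimal vector has polynomial encoding length.
It is a convex combination of at most $m+1$ affinely independent points $(P_v(z))_{v\in V}$, and the coefficients also have polynomial encoding length.
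It suffices to guess this combination and $y$, and to compare $y$ with all other responses.

For hardness, we reduce from deciding whether $\exists\sigma\in\{0,1\}^h\,\forall\tau\colon C(\sigma,\tau)=1$ for a Boolean formula $C$ of fan-in at most two~\cite{Stockmeyer76}.
Give every leaf and gate of $C$ a new variable, and let $o$ be the variable of the output gate.
Join each input variable to its leaves by a chain of equalities, and express the equalities and gates by clauses of three literals, repeating literals if necessary.
The gadget of Garey, Johnson and Stockmeyer~\cite{GJS76} replaces such a clause by ten clauses of at most two literals, using one new variable.
The largest number of these ten that can be satisfied is seven if the original clause is true, and six otherwise.
We obtain a list of clauses on $\nu$ variables, each occurring $O(1)$ times, and a number $\mu$ with the following properties:
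\begin{enumerate}
\item[(a)] every assignment $y$ satisfies $\sat(y)\le\mu$ clauses;
\item[(b)] every $(\sigma,\tau)$ extends to an assignment with $\sat(y)=\mu$;
\item[(c)] every assignment with $\sat(y)=\mu$ has $o=C(\sigma,\tau)$.
\end{enumerate}

The media are the $2\nu$ literals, and we set $k_L=2\nu$ and $k_F=\nu$.
There are four kinds of customers.
\begin{itemize}
\item Each clause has two customers, with label $(1,1)$ at its literals.
\item Each literal of a variable in $\sigma$ has eight private customers, with label $(\frac12,1)$.
\item Each variable has $3K$ customers, with label $(1,1)$ at both of its literals.
\item There are $K+1$ customers adjacent only to $\bar o$, with label $(1,1)$, and $K$ customers with label $(1,1)$ at $o$ and $(0,1)$ at $\bar o$.
\end{itemize}
Let $m_0$ be the number of customers of the first two kinds, and let $K>m_0+1$.
Fewer than $3K$ customers are not of the third kind.
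Hence every best response contains a literal of each variable, and is therefore an assignment.
Let $r_\ell$ be the probability that the leader buys literal $\ell$, and let $\sigma(y)$ be the set of literals in $y$ that belong to variables in $\sigma$.
For an assignment $y$,
\begin{equation}\label{eq:sat}
g(x,y)=(3K\nu+K+4h)+2\,\sat(y)+2\sum_{\ell\in\sigma(y)}r_\ell+(1+Kr_o)\,\mathbf 1[\bar o\in y].
\end{equation}

Suppose that $C(\sigma^*,\tau)=1$ for all $\tau$.
The leader buys $\bar o$ and the literals of $\sigma^*$.
Ignoring the constant in~\eqref{eq:sat}, the follower can get $2\mu+2h$ by~(b).
By~(c), an assignment containing $\bar o$ either satisfies fewer than $\mu$ clauses or differs from $\sigma^*$, so it yields at most $2\mu+2h-1$.
Thus no best response contains $\bar o$, and $\OPT\ge K$.

Suppose that there is no such $\sigma^*$.
For any assignment $y$ containing $o$, properties (b) and (c) give an assignment $y'$ containing $\bar o$ with $\sigma(y')=\sigma(y)$ and $\sat(y')=\mu$.
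By (a) and~\eqref{eq:sat}, $g(x,y')>g(x,y)$ for every $x$.
So every best response contains $\bar o$, and the leader keeps no customer of the last two kinds. Hence $\OPT\le m_0$.

Finally, $m\le6K\nu$. A polynomially large $K$ with $K^\epsilon>6\nu m_0$ gives $K/m_0>m^{1-\epsilon}$.
\end{proof}

In separable budget games, the bound on the follower's costs cannot be dropped even for a single action.

\begin{proposition}\label{prop:width}
For separable budget games with $s=1$ and $|A_i|,|B_i|\le2$, it is NP-hard to distinguish $\OPTE=1$ from $\OPTE=0$.
This holds even if one action of the follower costs $N-1$ and all his other actions cost $0$ or $1$.
\end{proposition}
\begin{proof}
Take an instance $a_1,\dots,a_t,W$ of ordinary subset sum, and let $k_L=W$ and $k_F=t$.
In market $i\in[t]$, the leader may invest at cost $a_i$, and the follower may enter at cost $1$.
Entering pays him $a_i$ if she has invested and $-a_i$ otherwise.
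In one further market he may attack, which costs $t$ and pays him $W$. His other actions are free and pay nothing.
The leader receives $1$ if he does not attack and $0$ otherwise.

If she invests with probabilities $r_i$, some best response avoids the attack exactly when $\sum_i a_i\max\{0,2r_i-1\}\ge W$.
We have $\max\{0,2r-1\}\le r$ on $[0,1]$, with equality only for $r\in\{0,1\}$.
Under $\sum_i a_ir_i\le W$, the condition therefore holds if and only if $r$ is integral and $\sum_i a_ir_i=W$.
\end{proof}

\section{Algorithm for games of bounded width}\label{sec:alg}
This section proves our main theorem.
Let $F$ be the largest absolute value of an entry of the tables $f_i$, and let $c_{\max}\ge1$ be an integer upper bound on the costs $c_i(a)$.

\begin{theorem}\label{thm:main}
Fix $\omega$. Given a separable budget game of width at most $\omega$ and $\epsilon\in(0,1)$, one can compute, in time polynomial in $\Lambda$ and $1/\epsilon$, a vector $x\in X$ with $c(x)\le k_L$ and a response $y\in\BR(x)$ such that
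\[
f(x,y)\ge\OPTE-\epsilon F .
\]
If the leader's payoffs are all nonnegative or all nonpositive, then also
\[
f(x,y)\ge\OPTE-\epsilon\,|\OPTE| .
\]
In the same time one can compute a mixed strategy with marginals $x$ whose pure strategies each cost at most $k_L+c_{\max}-1$.
\end{theorem}

Disjoint customers illustrate the idea.
There the follower's gain from medium $u$ is an affine function of the probability $r_u$ that the leader buys it.
A set of $k_F$ media is a best response exactly when some threshold separates their gains from the others.
Fix the response and a lower bound on the leader's utility from each medium.
This confines each $r_u$ to an interval.
There is then a cheapest strategy whose threshold is the gain of some medium at an endpoint of its interval.
If the lower bounds come from a grid, only polynomially many thresholds arise in this way.

For larger markets one threshold is not enough, because the follower's gain from a market need not be concave in what he spends there.
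Section~\ref{sec:cert} constructs the thresholds, and Section~\ref{sec:cand} lists their candidate values.

We first normalize the game.
We may assume that $1/\epsilon$ is an integer and that every coordinate of $k_F$ is at most $\omega N$.
For each resource constrained by an inequality, we add as many dummy markets as its budget.
In a dummy market the payoffs are zero, the leader has one free action, and the follower spends either nothing or one unit of that resource.
We can then require
\[
\textstyle\sum_i w_i(y_i)=k_F\qquad(y\in D_F)
\]
without changing the best responses on the original markets.
Define the constants
\[
J=\{-\omega,\dots,\omega\}^s,\qquad L=(2s\omega+1)^s,\qquad H=L|J| .
\]
By adding markets with zero payoffs and one free action for each player, we also assume $N\ge L$.

\subsection{Certificates for best responses}\label{sec:cert}
An \emph{exchange} is a sequence $(i_1,j_1),\dots,(i_\ell,j_\ell)$ in $[N]\times J$ with $\ell\le L$, distinct markets $i_1,\dots,i_\ell$, and $j_1+\dots+j_\ell=0$.
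It describes a move in which the follower changes his spending in market $i_h$ by $j_h$.
There are polynomially many exchanges.

\begin{lemma}\label{lem:split}
If $j_1,\dots,j_N\in J$ have sum zero, then the pairs $(1,j_1),\dots,(N,j_N)$ can be partitioned into exchanges.
\end{lemma}
\begin{proof}
It suffices to split any zero-sum family of $\ell>L$ vectors into two nonempty zero-sum families.
Order it by Theorem~\ref{thm:steinitz} for the maximum norm.
The partial sums of lengths $0,\dots,\ell-1$ lie in $\{-s\omega,\dots,s\omega\}^s$, which has $L$ points.
Two of them coincide, and the vectors between them form a proper nonempty subfamily with sum zero.
\end{proof}

A \emph{ranking} is a map $\rho\colon[N]\times J\to[L]$ such that, for every $j\in J$ and $r<L$, exactly one market $i$ has $\rho(i,j)=r$.
Thus, for each $j$, it singles out $L-1$ markets and gives rank $L$ to all the others.
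There are at most $N^H$ rankings.
A \emph{threshold vector} is a point $\theta=(\theta_{j,r})_{j\in J,\,r\in[L]}\in\R^H$.

Let $\Gamma=2\max_{i,a,b}|g_i(a,b)|$.
Define $T_\rho$ as the polytope of all $\theta\in[-L\Gamma,\Gamma]^H$ such that
\begin{equation}\label{eq:global}
\sum_{h=1}^{\ell}\theta_{j_h,\rho(i_h,j_h)}\le0\quad\text{for every exchange }(i_1,j_1),\dots,(i_\ell,j_\ell).
\end{equation}
For $\xi\in\Delta(A_i)$ and $b\in B_i$, the \emph{local condition} of market $i$ is
\begin{equation}\label{eq:local}
g_i(\xi,b')-g_i(\xi,b)\le\theta_{j,\rho(i,j)}\quad\text{for all }b'\in B_i,\text{ where }j=w_i(b')-w_i(b).
\end{equation}
The polytope $T_\rho$ does not depend on either player's strategy.
For fixed $\rho$ and $b$, condition~\eqref{eq:local} is linear in $(\theta,\xi)$.

\begin{lemma}\label{lem:cert}
Let $x\in X$ and $y\in D_F$.
Then $y\in\BR(x)$ if and only if there are a ranking $\rho$ and $\theta\in T_\rho$ such that~\eqref{eq:local} holds for $(\xi,b)=(x_i,y_i)$ in every market $i$.
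\end{lemma}
\begin{proof}
Suppose that $\rho$ and $\theta$ exist, and let $y'\in D_F$.
The vectors $j_i=w_i(y_i')-w_i(y_i)\in J$ have sum zero.
By~\eqref{eq:local}, Lemma~\ref{lem:split} and~\eqref{eq:global},
\[
\textstyle g(x,y')-g(x,y)\le\sum_i\theta_{j_i,\rho(i,j_i)}\le0 .
\]

Conversely, let $y\in\BR(x)$. Define
\[
\gamma_i(j)=\max\{g_i(x_i,b')-g_i(x_i,y_i)\mid b'\in B_i,\ w_i(b')-w_i(y_i)=j\},
\]
and put $\gamma_i(j)=-L\Gamma$ if there is no such $b'$.
Every exchange satisfies
\begin{equation}\label{eq:gamma}
\textstyle\sum_h\gamma_{i_h}(j_h)\le0 .
\end{equation}
Indeed, if some term has no corresponding $b'$, the sum is at most $-L\Gamma+(L-1)\Gamma$.
Otherwise it is the gain from a feasible deviation from $y$.

For each $j$, sort the markets in nonincreasing order of $\gamma_i(j)$.
Let $\rho(i,j)$ be the minimum of $L$ and the position of $i$, and let $\theta_{j,r}$ be the value in position $r$.
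Then $\theta\in[-L\Gamma,\Gamma]^H$ and $\gamma_i(j)\le\theta_{j,\rho(i,j)}$, which gives~\eqref{eq:local}.

It remains to check~\eqref{eq:global}.
Given an exchange, process one at a time the indices $h$ with $\rho(i_h,j_h)=L$.
Replace $i_h$ by one of the first $L$ markets in the order for $j_h$, chosen to differ from the other markets currently in the sequence.
This is possible because there are at most $L-1$ others.
We obtain an exchange $(i_1',j_1),\dots,(i_\ell',j_\ell)$.
It satisfies $\gamma_{i_h'}(j_h)\ge\theta_{j_h,\rho(i_h,j_h)}$ for all $h$, with equality at the indices that were not processed.
Applying~\eqref{eq:gamma} to the new exchange proves~\eqref{eq:global} for the original one.
\end{proof}

\subsection{Candidate thresholds}\label{sec:cand}
Fix a ranking $\rho$ and a rational step $\delta\ge0$, and let $M=2N/\epsilon$.
An \emph{option} for market $i$ is a pair $o=(b,\lambda)$ of an action $b\in B_i$ and a \emph{level} $\lambda\in\{-M,\dots,M\}$.
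Let
\[
Q_i(o)=\{(\theta,\xi)\in\R^H\times\Delta(A_i)\mid \eqref{eq:local}\text{ holds and }f_i(\xi,b)\ge\lambda\delta\}.
\]
For a set $I\subseteq[N]$ and options $o_I=(o_i)_{i\in I}$, define the polytope
\[
Q(o_I)=\{(\theta,(\xi_i)_{i\in I})\mid\theta\in T_\rho,\ (\theta,\xi_i)\in Q_i(o_i)\text{ for all }i\in I\}.
\]
The leader's budget is not among these constraints, so different markets share only the variables $\theta$.
Let $\Theta(\rho,\delta)$ be the set of $\theta$-parts of the vertices of all polytopes $Q(o_I)$ with $|I|\le H$.

\begin{lemma}\label{lem:few}
For any options $o_{[N]}$, the $\theta$-part of every vertex of $Q(o_{[N]})$ belongs to $\Theta(\rho,\delta)$.
\end{lemma}
\begin{proof}
Let $(\theta,\xi_1,\dots,\xi_N)$ be a vertex.
Let $Z_0\subseteq\R^H$ be the linear space of directions along which all constraints of $T_\rho$ that are tight at $\theta$ remain tight.
Define $Z_i\subseteq\R^H\times\R^{A_i}$ in the same way for $Q_i(o_i)$ at $(\theta,\xi_i)$, counting the equation of the simplex as tight.
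For $I\subseteq[N]$, the point $(\theta,(\xi_i)_{i\in I})$ is a vertex of $Q(o_I)$ if and only if the system
\begin{equation}\label{eq:dir}
\eta\in Z_0,\qquad(\eta,\zeta_i)\in Z_i\quad(i\in I)
\end{equation}
has only the zero solution.

Let $Z_i'$ be the projection of $Z_i$ onto $\R^H$.
For $I=[N]$, system~\eqref{eq:dir} has only the zero solution, which has two consequences.
First, $(0,\zeta_i)\in Z_i$ implies $\zeta_i=0$.
Second, $Z_0\cap Z_1'\cap\dots\cap Z_N'=\{0\}$.
Starting from $Z_0$, repeatedly intersect with a space $Z_i'$ that lowers the dimension.
After at most $H$ steps we have a set $I$ with $Z_0\cap\bigcap_{i\in I}Z_i'=\{0\}$.
For this $I$, any solution of~\eqref{eq:dir} has $\eta=0$, and then $\zeta_i=0$ for all $i\in I$ by the first consequence.
So $(\theta,(\xi_i)_{i\in I})$ is a vertex of $Q(o_I)$.
\end{proof}

\begin{lemma}\label{lem:list}
The set $\Theta(\rho,\delta)$ can be listed in time polynomial in $\Lambda$, $1/\epsilon$ and the encoding length of $\delta$.
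\end{lemma}
\begin{proof}
There are polynomially many pairs $(I,o_I)$ with $|I|\le H$.
At a vertex of $Q(o_I)$, each $\xi_i$ is a vertex of the slice $\{\xi\mid(\theta,\xi)\in Q_i(o_i)\}$.
Apart from nonnegativity, the slice has $|B_i|+2$ constraints.
So $\xi_i$ has at most $\min\{|A_i|,|B_i|+2\}\le\omega+2$ nonzero coordinates.

We enumerate the possible supports and set all other coordinates to zero.
Each choice gives a face of $Q(o_I)$ with at most $H+H(\omega+2)$ variables and polynomially many constraints.
Since the number of variables is constant, we can list its vertices by solving all nonsingular square subsystems and checking feasibility.
\end{proof}

\subsection{Dynamic programming and recovery}
Given $\rho$, $\delta$ and $\theta\in T_\rho$, define the \emph{price} of an option $o$ for market $i$ by
\begin{equation}\label{eq:price}
\kappa_i(o)=\min\{c_i(\xi)\mid(\theta,\xi)\in Q_i(o)\},
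\end{equation}
with $\kappa_i(o)=\infty$ if this LP is infeasible.
We choose one option $(b_i,\lambda_i)$ for each market so as to solve
\begin{equation}\label{eq:knap}
\max\ \sum_i\lambda_i\quad\text{s.t.}\quad\sum_i w_i(b_i)=k_F,\quad\sum_i\kappa_i(b_i,\lambda_i)\le k_L .
\end{equation}

\begin{lemma}\label{lem:dp}
Problem~\eqref{eq:knap} can be solved exactly in time polynomial in $\Lambda$, $1/\epsilon$ and the encoding lengths of $\delta$ and $\theta$.
\end{lemma}
\begin{proof}
Let $S_i(w,\lambda)$ be the least total price of options for markets $1,\dots,i$ whose follower costs sum to $w$ and whose levels sum to $\lambda$.
We have $S_0(0,0)=0$, all other values of $S_0$ are $\infty$, and
\[
S_i(w,\lambda)=\min_{(b,\lambda')}\bigl\{\kappa_i(b,\lambda')+S_{i-1}(w-w_i(b),\lambda-\lambda')\bigr\}.
\]
Only $w\in\{0,\dots,\omega N\}^s$ and $|\lambda|\le NM$ can give finite values, so the table has polynomial size.
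Each finite entry is a sum of at most $N$ values of the LPs~\eqref{eq:price} and has polynomial encoding length.
We take the largest $\lambda$ with $S_N(k_F,\lambda)\le k_L$, if there is one, and trace back.
\end{proof}

The next lemma recovers a mixed strategy from its marginals.
For disjoint customers it is the recovery step of~\cite{Hatano19}.

\begin{lemma}\label{lem:round}
Given a rational $x\in X$ with $c(x)\le k_L$, one can compute in polynomial time a distribution on $\prod_iA_i$ with marginals $x$ whose pure strategies each cost at most $k_L+c_{\max}-1$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:gls}, it suffices to treat a vertex $x$ of $\{x\in X\mid c(x)\le k_L\}$.
This polytope has $N+1$ constraints apart from nonnegativity, so $x$ has at most $N+1$ nonzero coordinates.
If it has $N$, it is a pure strategy of cost at most $k_L$.
Otherwise it is a proper mixture of two pure strategies $z$ and $z'$ that differ in one market.
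Their costs differ, since otherwise both would lie in the polytope and $x$ would not be a vertex.
Say $c(z)<c(z')$.
Then $c(z)<c(x)\le k_L$.
By integrality, $c(z)\le k_L-1$ and $c(z')\le k_L-1+c_{\max}$.
\end{proof}

It remains to choose the step $\delta$.
Let $(x^*,y^*)$ attain $\OPTE$.
With $y^*$ fixed, $x^*$ solves an LP with polynomially many variables whose constraints each have polynomial encoding length.
We take $x^*$ to be a vertex of this LP.
Then there is a polynomial $\pi$, independent of the instance, such that
\[
R^*:=\max_i|f_i(x_i^*,y_i^*)|
\]
is zero or lies in $[2^{-\pi(\Lambda)},2^{\pi(\Lambda)}]$.
Let $\mathcal R=\{0\}\cup\{2^e\mid e\in\Z,\ |e|\le\pi(\Lambda)\}$.
Some $R\in\mathcal R$ satisfies $R^*\le R\le2R^*$.
Algorithm~\ref{alg:main} tries all of them.

\begin{algorithm}[t]
\caption{Approximation scheme for bounded width}\label{alg:main}
\ForEach{$R\in\mathcal R$ and ranking $\rho$}{
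  $\delta\leftarrow\epsilon R/(2N)$\;
  \ForEach{$\theta\in\Theta(\rho,\delta)$}{
    compute the prices~\eqref{eq:price} and solve~\eqref{eq:knap}\;
    \If{it has an optimal solution $(b_i,\lambda_i)_{i\in[N]}$}{
      for each $i$, let $y_i\leftarrow b_i$ and let $x_i$ attain $\kappa_i(b_i,\lambda_i)$\;
      record $(x,y)$\;
    }
  }
}
\Return a recorded pair with the largest $f(x,y)$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are polynomially many pairs $(R,\rho)$, so Lemmas~\ref{lem:list} and~\ref{lem:dp} give the running time.
Every recorded pair has $y\in D_F$, $c(x)\le k_L$ and $f(x,y)\ge\delta\sum_i\lambda_i$.
It satisfies all local conditions for some $\theta\in T_\rho$, so $y\in\BR(x)$ by Lemma~\ref{lem:cert}.

We show that a good pair is recorded.
By Lemma~\ref{lem:cert}, the pair $(x^*,y^*)$ has a certificate $(\rho,\theta^*)$.
Consider the iteration with this $\rho$ and with $R^*\le R\le2R^*$.
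Put $\lambda_i^*=\lfloor f_i(x_i^*,y_i^*)/\delta\rfloor$ if $R>0$, and $\lambda_i^*=0$ if $R=0$.
In both cases $|\lambda_i^*|\le M$ and
\[
f_i(x_i^*,y_i^*)-\delta\le\lambda_i^*\delta\le f_i(x_i^*,y_i^*).
\]
For the options $o_i^*=(y_i^*,\lambda_i^*)$, the polytope $Q(o^*_{[N]})$ contains $(\theta^*,x^*)$.
Let $(\hat\theta,\hat x)$ be a vertex of it that minimizes the linear function $c$.
Then $c(\hat x)\le c(x^*)\le k_L$, and $\hat\theta\in\Theta(\rho,\delta)$ by Lemma~\ref{lem:few}.

When the algorithm reaches $\hat\theta$, the prices satisfy $\sum_i\kappa_i(o_i^*)\le c(\hat x)\le k_L$.
So the options $o_i^*$ are feasible for~\eqref{eq:knap}, and the pair recorded at this point satisfies
\[
f(x,y)\ge\delta\sum_i\lambda_i^*\ge\OPTE-N\delta\ge\OPTE-\epsilon R^* .
\]
We always have $R^*\le F$.
If the leader's payoffs have one sign, then also $R^*\le\sum_i|f_i(x_i^*,y_i^*)|=|\OPTE|$.
This proves both guarantees, and Lemma~\ref{lem:round} gives the last assertion.
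\end{proof}

\section{Algorithms for small markets and security games}\label{sec:app}

\subsection{Disjoint customers and small markets}
\begin{theorem}\label{thm:markets}
Fix $d\ge1$, and consider the Stackelberg budget allocation game on graphs whose connected components have at most $d$ media, with $k_L$ and $k_F$ part of the input.
In time polynomial in $\Lambda$ and $1/\epsilon$, one can compute a distribution $x$ over sets of at most $k_L+d-1$ media such that
\[
\fBR(x)\ge(1-\epsilon)\,\OPT,
\]
where $\OPT$ is the optimum for budget $k_L$.
The expected number of media bought is at most $k_L$.
In particular, the game with disjoint customers has an FPTAS.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to the game of Example~\ref{ex:markets}, with $c_{\max}=d$.
The payoffs are nonnegative and $y\in\BR(x)$, so
$\fBR(x)\ge f(x,y)\ge(1-\epsilon)\OPTE\ge(1-\epsilon)\OPT$.
Disjoint customers are the case $d=1$.
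\end{proof}

No relation between $p_{uv}$ and $p_{F,uv}$ is assumed.
The theorem thus covers a follower who takes the leader's customers more easily than he attracts new ones, the setting emphasized in the experiments of~\cite{Hatano19}.

\subsection{Security games with multiple attacker resources}
Consider $N$ targets, of which a defender can cover any set of at most $k_L$.
The attacker has one of $\tau$ types, drawn from a known distribution.
Type $t$ attacks at most $k_t\le N$ targets; one may also require exactly $k_t$.
Each player's utility is a sum over the attacked targets of rational payoffs, which depend on the target, the type, and whether the target is covered.
The case $\tau=1$ is the additive model with multiple attacker resources studied in~\cite{KCP11}, with the convention that the defender may leave resources unused.

\begin{theorem}\label{thm:security}
Fix $\tau$, and let $k_L,k_1,\dots,k_\tau$ be part of the input.
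In time polynomial in $\Lambda$ and $1/\epsilon$, one can compute a distribution over sets of at most $k_L$ targets, and an exact best response for each type, with the following guarantees.
\begin{enumerate}
\item[(i)] If the defender's payoffs per target lie in $[-1,1]$, her expected utility is within $\epsilon$ of the strong Stackelberg optimum.
\item[(ii)] If her payoffs are nonpositive, her expected loss is at most $1+\epsilon$ times the optimal loss.
\end{enumerate}
\end{theorem}
\begin{proof}
Make each target a market, with $A_i=\{0,1\}$, $c_i(a)=a$, $B_i=\{0,1\}^\tau$, $w_i(b)=b$, and $k_F=(k_1,\dots,k_\tau)$.
The coordinate $b_t$ says whether type $t$ attacks the target.
Let $g_i$ be the sum of the types' payoffs at target $i$, and let $f_i$ be the defender's payoff there, averaged over the types.
The set $D_F$ is the product of the types' strategy sets.
So $y\in\BR(x)$ exactly when every type plays a best response.
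The width is at most $\max\{2,\tau\}$ and $c_{\max}=1$, and Theorem~\ref{thm:main} gives both claims.
\end{proof}

\section{Conclusion}\label{sec:con}
We gave an approximation scheme for commitment in separable budget games of bounded width.
It does not enumerate the follower's strategies and does not relax his best-response condition.
For the Stackelberg budget allocation game, it is an FPTAS for disjoint customers, where the exact problem is NP-hard.
It extends to markets of at most $d$ media, for fixed $d$, at the cost of $d-1$ extra units of budget.
Unless $\mathrm{P}=\mathrm{NP}$, some extra budget is needed as soon as $d=2$.
For unbounded markets, approximating the optimal value is $\Sigma_2^p$-hard even with an unlimited budget for the leader.

The results are theoretical: the degree of the polynomial grows quickly with the width, and we have not tried to optimize it.
We do not know whether this degree can be made independent of the width, or how many extra units of budget are necessary when $d\ge3$.

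\end{document}
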